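\documentclass{article}
\usepackage{amsmath,amssymb,theorem,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\qed}{$\square$}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill \qed \medskip}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\delta_{\mathrm f}}
\newcommand{\dm}{\delta_{\mathrm m}}
\newcommand{\dc}{\delta_{\mathrm c}}
\newcommand{\ef}{\eta_{\mathrm f}}
\newcommand{\ec}{\eta_{\mathrm c}}
\newcommand{\Tc}{T_{\mathrm c}}
\newcommand{\Tm}{T_{\mathrm m}}

\title{Sponsored Search Auctions with Finite-State Users:\\
A Truthful Approximation Scheme for Any Fixed Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a position on a search page depends on what the ads above it have done to the user. In the Markovian model of Aggarwal, Feldman, Muthukrishnan and P\'al, an ad can have only one such effect, which is to drive the user away. They found the most efficient assignment in that model, and asked for truthful auctions under richer models, including ones in which the user has further states.

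We let the user be an arbitrary Markov chain with $d$ hidden states. Each ad has its own transition matrix and its own state-dependent click probabilities. These are public and do not depend on position. Each advertiser has a private value per click and is shown at most once, in a list that is fixed before the user reads it.

For every fixed $d$ and $\varepsilon>0$, we give a polynomial-time randomized auction that is truthful for every outcome of its coins, and whose expected efficiency is at least $1-\varepsilon$ times the optimum. The chain need not mix, and its probabilities may be arbitrarily small. Unless $\mathrm P=\mathrm{NP}$, there is no fully polynomial scheme even for $d=2$, and no approximation at all when $d$ is part of the input.
\end{abstract}

\section{Introduction}

A search engine sells the positions next to its results by auction. Advertisers bid for clicks, so the engine cannot compare two lists of ads without a model of the person who will read them. Aggarwal, Feldman, Muthukrishnan and P\'al~\cite{AFMP} argued that auction design should therefore start from the user. Their user reads down the list, clicks on ad $i$ with probability $p_i$, and goes on with probability $q_i$. They showed that the chosen ads should be sorted by an index, that the optimum is quickly computable, and hence that Vickrey--Clarke--Groves (VCG) prices give a truthful auction.

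This user has no memory: if she is still reading, she is just as she was at the top of the page. The authors of~\cite{AFMP} proposed giving her other states, for instance to describe her experience on a landing page, and left open the design of truthful auctions for such extensions. The underlying question is whether their approach works for Markovian users in general, or only for the one that happens to admit an index. We show that, up to an arbitrarily small loss of efficiency, it works for any fixed number of states.

\paragraph{Users with Memory}
Our user is in one of $d$ states, which the engine does not observe. Her state determines how likely she is to click on each ad, and each ad moves her to a new random state according to its own stochastic matrix. The model of~\cite{AFMP} has the two states ``reading'' and ``gone.'' With a constant number of states one can also describe:
\begin{itemize}
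\item an ambiguous query, posed by a few populations with different $p_i$ and $q_i$;
\item a user whose trust falls after a poor landing page and recovers after a good one;
\item a user who tires by stages, or stops after her third click;
\item a user who remembers which of a few product categories she has seen;
\end{itemize}
and any combination of these. The index rule does not survive. An ad with no value may now be worth showing for its effect on later ads, and the assignment problem is strongly NP-hard as soon as a user who has lost interest can regain it.

\paragraph{Finding a Good Assignment}
For fixed $d$ we give a deterministic polynomial-time approximation scheme (Theorem~\ref{thm:ptas}). Its error is relative to the optimum, which may come from thousands of ads or from one very unlikely chain of events. It rests on two structural facts. First, perturbing every ad in a list of length $m$ by a factor $1\pm\delta$ changes the value by only about $\delta\log^d m$ times the optimum, where the obvious bound is $\delta m$. Second, if the ads are colored with few colors, a small fraction of every frequent color can be deleted at almost no cost. Using these facts for single ads and then for blocks of ads, we reduce the problem to a linear program.

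\paragraph{Truthful Bidding}
VCG prices do not make an approximation algorithm truthful. A higher bid must never bring fewer clicks, and this must hold exactly. One cannot repair violations by leaving an ad out, since the ads below may depend on it, and we do not assume that the engine can withhold clicks. Our auction rounds each bidder's click probability down to a random grid of her own, and maximizes the rounded efficiency exactly over a set of assignments learned from a small sample of the bidders. Our main result (Theorem~\ref{thm:main}) is that, for fixed $d$ and $\varepsilon$, this yields a polynomial-time auction that is truthful for every outcome of its coins and has expected efficiency at least $(1-\varepsilon)\opt$.

\bigskip
Thus a bounded amount of user memory, of whatever form, is no computational obstacle to a truthful and nearly efficient auction. This is a statement about complexity: the constants in our running time are far too large for practice.

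\subsection{Related Work}
Kempe and Mahdian~\cite{KM} introduced the model of~\cite{AFMP} independently, as the cascade model, and also studied position-dependent multipliers; see~\cite{FG} for later work. For cascades in which click probabilities depend on the ad--position pair, Balseiro et al.~\cite{Bal} gave a constant-factor algorithm, and $2$-approximations that are truthful in expectation appeared recently~\cite{JGC,Liu}. In these models a user who is still reading remembers nothing about the ads she has seen. They allow arbitrary dependence on position, which ours does not. Pairwise externalities between ads are studied in~\cite{FKT,GRSV}, and are hard to approximate in general.

Ordering ads is a case of ordering a matrix product. Kubo, Makino and Sakamoto~\cite{KMS} solve that problem for simultaneously triangularizable $2\times2$ matrices with nonnegative determinants, and show that it is strongly NP-hard for nonnegative $2\times 2$ matrices. Rusmevichientong and Van Roy~\cite{RV} approximate a special class of sequencing problems with a hidden customer type. We know of no earlier constant-factor guarantee for our model, truthful or not. General black-box conversions of algorithms into truthful mechanisms are impossible~\cite{CIL}.

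Several of our tools are borrowed. Claim~\ref{cl:coin} is a variant of the coin theorem for branching programs of Brody and Verbin~\cite{BV}, and its proof follows Steinberger~\cite{St} and Steinke, Vadhan and Wan~\cite{SVW}. Entrywise perturbation bounds for a single Markov chain go back to O'Cinneide~\cite{OC}. We round a configuration program as in~\cite{KK}. The auction draws on maximization over a range~\cite{NR}, monotone rounding~\cite{BKV}, random sampling~\cite{GHW}, randomly shifted rounding~\cite{SZ} and proportional fairness~\cite{Ke}.

\subsection{Outline}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:props} proves the two structural facts. Section~\ref{sec:alg} contains the approximation scheme and the hardness results. Section~\ref{sec:auction} gives the auction, and Section~\ref{sec:end} lists open questions.

\section{Finite-State User Model}
\label{sec:model}

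There are $n$ bidders, $k\le n$ positions and $d\ge2$ states. Ad $i$ has a stochastic $d\times d$ matrix $Q_i$ and a vector $p_i\in[0,1]^d$. A user who meets ad $i$ in state $s$ clicks with probability $p_i(s)$, and meets the next ad in state $t$ with probability $Q_i(s,t)$. These events may be correlated. Leaving the page is an absorbing state without clicks. The user starts in state $1$. (An initial distribution $\mu$ costs one more state, with row $\mu Q_i$ and click probability $\mu p_i$.)

An {\em assignment} is a sequence $x=(x_1,x_2,\dots)$ of at most $k$ distinct ads. The ad in position $j$ is clicked with probability
$$
c_{x_j}(x)=(Q_{x_1}\cdots Q_{x_{j-1}}\,p_{x_j})(1),
$$
and $c_i(x)=0$ if $i$ is not shown. For bids $b$, the {\em efficiency} or {\em value} of $x$ is $\sum_i b_ic_i(x)$. Its maximum is $\opt(b)$, or just $\opt$.

The $Q_i$ and $p_i$ are rational and public. Values per click are private nonnegative integers, written with a publicly known number of bits. A bidder's utility is her value times her click probability, minus her payment. An auction is {\em truthful} if bidding one's value is a dominant strategy and gives nonnegative utility.

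All constants hidden by $O(\cdot)$, and the degrees of all polynomials, depend only on $d$. Logarithms are to base $2$. We assume that $k\ge2d$ and that $n$ is large in terms of $d$, since otherwise exhaustive search and VCG prices take polynomial time.

\section{Properties of Assignments}
\label{sec:props}

We will need to treat a run of ads as if it were one ad, so we start with notation that covers both.

\subsection{Items, Skeletons and Routes}

An {\em item} is a pair $A=(Q,e)$ of a stochastic matrix and a nonnegative reward vector. We view it as an array $A(s,t)$ whose column $t=0$ is $e$. Ad $i$ is the item $(Q_i,b_ip_i)$. A {\em word} is a sequence of items. It is itself an item, by the rule $(Q,e)(Q',e')=(QQ',e+Qe')$, and its value is its $(1,0)$ entry.

Follow a trajectory of the user through a word of at most $m$ items, from a state $s_0$. Find her last visit to $s_0$. Unless the trajectory ends there, her next step goes to some $s_1$. Find her last visit to $s_1$, and so on. The distinct states $s_0,\dots,s_r$, with the times of these $r\le d-1$ steps, form the {\em skeleton} of the trajectory. The probability of a skeleton is the product of its $r$ matrix entries and $r+1$ {\em return probabilities}. A return probability is the probability of going from $s_a$ to $s_a$ over a given time interval while avoiding $s_0,\dots,s_{a-1}$. For column $0$, we stop the trajectory just before the item that pays, and count the reward as one more step. So each entry of the word is a sum of $O(m^d)$ terms of the form
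\begin{equation}
\label{eq:skel}
(\text{at most $d$ return probabilities})\times(\text{entries of distinct items along a path}).
\end{equation}
The path has at most $d-1$ steps if it ends in a state, and at most $d$ if it ends in $0$.

\begin{claim}
\label{cl:long}
Any sequence of at most $2k$ distinct ads has value $O(\opt)$.
\end{claim}
\begin{proof}
Cut it into $4d$ pieces of length at most $\lceil k/2d\rceil\le k/d$, and apply~\eqref{eq:skel} to the pieces. There are $O(1)$ terms. Each is at most the value of a word of at most $d$ pieces, and such a word is an assignment.
\end{proof}

Next we need a way to say that an entry is too small to matter. Let $\theta$ be a nonnegative $d\times(d+1)$ array whose entries outside column $0$ are at most $1$. We say that $\theta$ {\em bounds} a family of items if, for each $(s,t)$, fewer than $2d$ of them have $A(s,t)>2\theta(s,t)$. The {\em scale} of a family is the array of $2d$-th largest entries, each positive one rounded down to a power of two. (It is zero if there are fewer than $2d$ items.) The scale bounds the family.

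A {\em route} to $s\in\{0,\dots,d\}$, over a family and an array $\theta$, is a walk through the states from $1$ to $s$ with at most $2d-1$ steps. Each step is labeled by $\theta$ or by an item of the family, and no item is used twice. The {\em weight} of the route is the product of the corresponding entries of its labels. We write $g(s)$ for the largest weight of a route to $s$.

Suppose $\theta$ is the scale of the family, or of a subfamily. Then the labels $\theta$ on a route of positive weight can be replaced one at a time by unused items, without lowering the weight. As each step has $2d$ candidates, we can also avoid any one item that is not already on the route. We call this {\em realizing} the route. The result is a word of distinct items whose $(1,s)$ entry is at least the weight. In particular, $g(0)\le\opt$ for the family of all ads and its scale.

\subsection{Stability under Perturbation}

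We would like to round the ads. The following example shows that constant precision is not enough.

\begin{example}
Let the states be ``interested'' (the start), ``bored'' and ``gone.'' Ad $a$ gets no clicks. It keeps an interested user interested with probability $q$, and otherwise bores her. Ad $a'$ bids $1$. An interested user clicks on it and leaves, and a bored user becomes interested. Show $L$ copies of $a$ and one of $a'$, and repeat this $2^L$ times. The value is $1-(1-q^L)^{2^L}$. This is at least $1-1/e$ for $q=1/2$, but at most $(1-\delta)^L$ for $q=(1-\delta)/2$.
\end{example}

A polylogarithmic precision does suffice. We first show this for {\em branching programs}. Such a program has layers of at most $w$ states and a start state in layer $0$. Each state of layer $j-1$ has two edges into layer $j$, labeled $0$ and $1$, and each state of the last layer has an output in $[0,1]$. Following uniformly random bits $z_1,z_2,\dots$ gives an output $f$. Let $I_j=\E[f\mid z_j=1]-\E[f\mid z_j=0]$.

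\begin{claim}
\label{cl:coin}
For a program of length at most $m$ and an integer $L\ge2$, we have $\sum_jI_j\le(3L)^{w-1}(\E f+\kappa)$, where $\kappa=m^22^{1-L}$.
\end{claim}
\begin{proof}
We use induction on $w$. For $w=1$ all $I_j$ vanish. Otherwise pad each layer to exactly $w$ states, and number them in nondecreasing order of expected output. Exchange labels where needed, so that the $1$-edge of each state leads to a number at least as high as its $0$-edge. This preserves $\E f$ and lowers no $I_j$. If both edge maps of step $j$ are now bijections, then they are equal and $I_j=0$. Call the other steps {\em active}. At an active step, some value of the bit merges two states.

Split the active steps into $L$ sets by taking every $L$-th one, and let $j_1<\dots<j_r$ be one set. We have $I_{j_r}\le2\E f$. Fix at random all bits before $j_r$ other than $z_{j_1},\dots,z_{j_{r-1}}$. Let $f'$ be the expected output from the state reached in layer $j_r-1$, as a function of these remaining bits. With probability at least $1-m2^{1-L}$, some fixed step merges two states between each $j_a$ and $j_{a+1}$. In that case each layer $j_a-1$ has at most $w-1$ reachable states, so the induction hypothesis applies to $f'$. In any case the sum for $f'$ is at most $m$. Averaging over the fixed bits gives
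$$
\sum_{a<r}I_{j_a}\le(3L)^{w-2}(\E f+\kappa)+\kappa .
$$
So each of the $L$ sets contributes at most $3(3L)^{w-2}(\E f+\kappa)$.
\end{proof}

In the next two statements, $m\ge2$, $0<\eta\le1/m$, $L=\lceil\log(m^2/\eta)\rceil+1$, and $\Delta=\delta(3L)^d$ is assumed to be at most $1$.

\begin{claim}
\label{cl:chain}
Take two sequences $(A_j)$ and $(B_j)$ of at most $m$ stochastic matrices, with $|B_j-A_j|\le\delta A_j+\eta$ entrywise. Corresponding entries $P_A,P_B$ of their products satisfy $|P_B-P_A|\le\Delta P_A+3dm\eta$.
\end{claim}
\begin{proof}
Clip the entries of $B_j-A_j$ to $\pm\delta A_j$, and then shrink the entries of one sign in each row until the row sums to zero. This gives stochastic matrices $A'_j$ with $|A'_j-A_j|\le\delta A_j$, whose rows are within $\ell_1$-distance $2d\eta$ of those of $B_j$. Hence $|P_B-P_{A'}|\le2dm\eta$.

For $\lambda\in[0,1]$ let $C_j=A_j+\lambda(A'_j-A_j)$, and let $P(\lambda)$ be the entry of their product. We can write $(A'_j-A_j)(s,t)=C_j(s,t)\xi_j(s,t)$, where $|\xi_j|\le2\delta$ and $\xi_j(s,\cdot)$ has mean zero under row $s$ of $C_j$. In the chain $(C_j)$, let $\alpha_j$ be the distribution after $j$ steps, and let $\beta_j(t)$ be the probability of ending in the target state from $t$ after $j$ steps. Drawing $t,t'$ independently from row $s$ of $C_j$, we get
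$$
|P'(\lambda)|=\Big|\sum_{j,s}\alpha_{j-1}(s)\,\E\big[\xi_j(s,t)(\beta_j(t)-\beta_j(t'))\big]\Big|
\le2\delta\sum_{j,s}\alpha_{j-1}(s)\,\E|\beta_j(t)-\beta_j(t')| .
$$
Build a random branching program by drawing such a pair independently for each $(j,s)$, and giving label $1$ to the edge with the larger $\beta_j$. Its output indicates the target state. On average over programs, $\E f$ equals $P(\lambda)$ and $\sum_jI_j$ equals the last sum. Since $\kappa\le\eta$, Claim~\ref{cl:coin} gives $|P'|\le2\delta(3L)^{d-1}(P+\eta)\le\frac\Delta3(P+\eta)$. Integrating gives $|P_{A'}-P_A|\le\Delta(P_A+\eta)$.
\end{proof}

The additive term in Claim~\ref{cl:chain} could dwarf the optimum. Skeletons let us replace it by one of the right size. Call an item $B$ {\em $(\theta,\delta,\eta)$-close} to $A$ if $|B-A|\le\delta A+\eta\theta$ entrywise.

\begin{theorem}
\label{thm:stable}
Let $A=A_1A_2\cdots$ and $B=B_1B_2\cdots$ be words of the same length, at most $m$, where each $B_j$ is $(\theta,\delta,\eta)$-close to $A_j$. Then for all $s\in\{0,\dots,d\}$,
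$$
|B(1,s)-A(1,s)|\le O(\Delta)\,A(1,s)+O(\eta m^{d+1})\,g(s),
$$
where $g$ refers to routes over the $A_j$ and $\theta$.
\end{theorem}
\begin{proof}
We compare the two expansions~\eqref{eq:skel} term by term. A return probability is an entry of a matrix product in which the forbidden states have been made absorbing, so Claim~\ref{cl:chain} applies to it. Divide each entry on the path, in both terms, by the corresponding entry of $\max(A_j,\theta)$. (If a divisor is zero, both terms vanish.) The product of the divisors is the weight of a route, so it is at most $g(s)$.

What remains of the term of $A$ is a product of at most $2d$ factors $a\in[0,1]$. In the term of $B$, each factor changes by at most $\Delta a+3dm\eta$. So the product changes by at most $O(\Delta)\prod a+O(m\eta)$. Multiply by the divisors and sum over the $O(m^d)$ skeletons.
\end{proof}

\subsection{Deleting a Fraction of Every Color}

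Removing even one item can ruin a word. However, we can safely remove a whole stretch if the user leaves it in nearly the condition in which she entered.

\begin{theorem}
\label{thm:delete}
Consider a word of at most $m$ items, bounded by $\theta$ and colored with at most $T$ colors, with $n_\tau$ items of color $\tau$. Suppose that $g(0)$ and the values of all subsequences are at most $W$, and let $0<\varepsilon<1/2$. Then some subsequence loses at most $\varepsilon W$ in value and has at most $\lceil(1-\varphi)n_\tau\rceil$ items of each color $\tau$. Here $\varphi$ depends only on $d,m,T,\varepsilon$, and $1/\varphi\le(T\log(m)/\varepsilon)^{O(1)}$.
\end{theorem}
\begin{proof}
We may assume $W>0$. Let $\gamma=\varepsilon/3T$ and $\zeta=\gamma/Cm^d$ for a large constant $C$. Call an item {\em exceptional} if one of its entries exceeds that of $2\theta$. There are $O(1)$ exceptional items.

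Take any subsequence. Let $\alpha_j$ be the distribution after its first $j$ items, and let $V_j$ be their value. Let $g_j(s)$ be the largest weight of a route to $s$ that has at most $d-1$ steps, labeled by $\theta$ and by exceptional items among the first $j$. By~\eqref{eq:skel}, $\alpha_j(s)\le O(m^d)g_j(s)$. The {\em signature} of time $j$ consists of
\begin{itemize}
\item the number of exceptional items among the first $j$;
\item the number $\lfloor V_j/\gamma W\rfloor$;
\item the numbers $\lfloor\log_{1+\gamma}(\zeta+\alpha_j(s)/g_j(s))\rfloor$, for the states with $g_j(s)>0$.
\end{itemize}
There are at most $K=O((\log(m/\gamma)/\gamma)^{d+1})$ signatures.

Suppose $j<j'$ have the same signature. Then $g_j=g_{j'}$ and $\alpha_j\ge(1-\gamma)\alpha_{j'}-\zeta g_j$. Let $\beta(s)$ be the value of the items after $j'$ to a user in state $s$. Appending a skeleton of this suffix to a route to $s$ gives a route to $0$, so $g_j(s)\beta(s)\le O(m^d)W$. Deleting items $j+1,\dots,j'$ therefore loses
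$$
(V_{j'}-V_j)+(\alpha_{j'}-\alpha_j)\beta\le\gamma W+\gamma W+O(\zeta m^d)W\le3\gamma W .
$$

Put $\varphi=1/(K+1)$ and treat the colors in turn. For color $\tau$ let $r=\lfloor\varphi n_\tau\rfloor$. If more than $n_\tau-r$ items of this color remain, then $r\ge1$ and at least $Kr$ remain. Mark time $0$ and the times of the $r$-th, $2r$-th, \dots, $Kr$-th of them. Two marks share a signature, and deleting the stretch between them removes at least $r$ items of color $\tau$. In all we make at most $T$ deletions.
\end{proof}

\section{Computing a Near-Optimal Assignment}
\label{sec:alg}

In this section the ads may be arbitrary rational items. Put
$$
\ell=\lceil\log\log n\rceil,\qquad N=2^{\ell^2}.
$$
We will often use that $(\log n)^{O(1)}=N^{o(1)}$ and $N^{\ell^{O(1)}}=n^{o(1)}$. An amount is {\em negligible} if it is $O(\opt/\ell)$. An assignment is {\em near-optimal} if it falls short of $\opt$ by a negligible amount. An event is {\em likely} if it has probability $1-O(1/\ell)$.

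\subsection{Types}

Given $(\theta,\delta,\eta)$, divide the range of entry $(s,t)$ into {\em cells}. One cell is $[0,\eta\theta(s,t)]$, and the rest of the range is cut at the powers of $1+\delta$. The {\em type} of an item lists the cells of its entries. Items of the same type are $(\theta,\delta,\eta)$-close to each other.

If $\theta$ bounds a family, then in each entry the family uses only the $O(\log(1/\eta)/\delta)$ cells that meet $[0,2\theta(s,t)]$, and fewer than $2d$ others. The types built from these cells form its {\em catalogue}, of size $(\log(1/\eta)/\delta)^{O(1)}$. Our arrays $\theta$ consist of zeros and powers of two, and all nonzero numbers that we meet have polynomially bounded logarithms. So there are polynomially many possibilities for $\theta$ and the catalogue, and we can {\em guess} them, that is, try them all.

We use a {\em fine} and a {\em coarse} precision. The last column gives the error in Theorem~\ref{thm:stable}.
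\begin{center}
\begin{tabular}{lllll}
& $\delta$ & $\eta$ & length & error \\ \hline
fine & $\df=\lceil\log n\rceil^{-d-1}$ & $\ef=n^{-d-4}$ & $\le n$ & $O(1/\log n)A(1,s)+O(n^{-3})g(s)$\\
coarse & $\dc=\ell^{-2d-1}$ & $\ec=N^{-d-4}$ & $\le N$ & $O(1/\ell)A(1,s)+O(N^{-3})g(s)$
\end{tabular}
\end{center}
Let $T=(\log n)^{O(1)}$ bound the size of a fine catalogue, and let $\Tc=\ell^{O(1)}$ bound twice the size of a coarse one. Let $\varphi=\ell^{-O(1)}$ be given by Theorem~\ref{thm:delete} for length $N$, with $\Tc$ colors and $\varepsilon=1/\ell$.

The {\em class} of an ad is its fine type with respect to the scale of all ads. Class $c$ has $n_c$ ads. By Theorem~\ref{thm:stable}, replacing ads by members of their classes changes the value of any assignment negligibly. For the rest of this section we may therefore assume that the ads of a class are identical.

\subsection{Cutting the Optimum into Blocks}

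There are too many classes for a dynamic program that counts the ads used from each. We will instead count {\em blocks}, which are runs of consecutive ads. A block is {\em single} if it has one ad and {\em long} otherwise. Its {\em color} consists of this distinction and its coarse type.

\begin{claim}
\label{cl:blocks}
For a suitable $\theta$, an optimal assignment can be cut into at most $N$ blocks so that:
\begin{enumerate}
\item[(i)] $\theta$ bounds the blocks, and $g(0)\le\opt$ for routes over the blocks and $\theta$;
\item[(ii)] every ad of the assignment whose class has fewer than $\log n$ ads is a single block;
\item[(iii)] every long color that occurs does so at least $m_0=2(T+\Tc+1)/\varphi$ times.
\end{enumerate}
\end{claim}
\begin{proof}
Let $\theta(s,t)$ be the largest power of two such that the assignment contains $2d$ disjoint runs with $(s,t)$ entry at least $\theta(s,t)$. Fix such runs and call them {\em witnesses}. If there is no such power, let $\theta(s,t)=0$. Then $\theta$ bounds every partition into blocks, so every partition has at most $\Tc$ colors.

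Cut at the ends of all witnesses and around all ads named in (ii). This makes $O(T\log n)$ blocks. Now proceed in rounds. In each round, freeze all single blocks, and all long blocks whose color is shared by at least $m_0$ blocks that were unfrozen at the start of the round. Cut the other unfrozen blocks in half. A round cuts at most $\Tc m_0$ blocks, and after $\lceil\log n\rceil+1$ rounds every block is frozen. So there are $(\log n)^{O(1)}\le N$ blocks, and (iii) holds.

Finally, take a route to $0$ of positive weight, with $a$ steps labeled $\theta$. Witnesses are unions of blocks, so each of these steps has at least $a$ witnesses disjoint from the blocks on the route. Among all such candidates of steps not yet served, choose the one that ends first and give it to its step. It meets at most one candidate of each other step. Discard those candidates and repeat. We obtain disjoint runs, which in the order of the route form an assignment of value at least its weight.
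\end{proof}

\subsection{Rebuilding the Blocks}

The algorithm guesses $\theta$, the catalogue, and the number $n_\tau$ of blocks of each color. There are polynomially many guesses, since $(N+1)^{\Tc}=n^{o(1)}$. It returns the best assignment produced by any guess, so we need only consider the correct one.

We search for long blocks in a layered graph. A node in layer $j\le k$ is an array whose entries are zeros or powers of $1+\dc/2k$, and the source is the empty word. For each class there is an edge that appends an ad of that class and rounds all entries down. Polynomially many nodes are reachable. A word $w$ of at most $k$ classes, with repetitions allowed, is a path from the source, and it agrees with its last node to within a factor $1+\dc$ in every entry.

Say that $w$ {\em fits} a long color if its last node is within a factor $1+\dc$ of that color's cell in every entry. Each long block fits its own color. A word that fits a color is $(\theta,O(\dc),O(\ec))$-close to every block of that color. The words that fit a single color are, by definition, the classes of that coarse type. Writing $w_c$ for the number of occurrences of $c$ in $w$, consider the following program, with a variable $y_{\tau,w}\ge0$ whenever $w$ fits $\tau$:
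\begin{equation}
\label{eq:lp}
\sum_wy_{\tau,w}\ge(1-\tfrac\varphi2)n_\tau\ \ \forall\tau,\qquad
\sum_{\tau,w}w_c\,y_{\tau,w}\le n_c\ \ \forall c,\qquad
\sum_{\tau\text{ long},\,w}|w|\,y_{\tau,w}\le k-\sum_{\tau\text{ single}}n_\tau .
\end{equation}
The blocks of Claim~\ref{cl:blocks} give a solution. The long variables describe a flow from the source. The constraints are linear in the flow on each edge and in the amount that ends at each node with each color. So in polynomial time we can solve the program, decompose the flow into paths, and pass to a basic solution with at most $T+\Tc+1$ nonzero variables.

Round the long variables down. By (iii), each long color keeps at least $(1-\varphi)n_\tau$ words. For a single color, the number of ads of its type left unused by these words is an integer, and is at least $(1-\varphi/2)n_\tau$. We can therefore form $\lceil(1-\varphi)n_\tau\rceil$ {\em new blocks} of each color, using at most $k$ ads, all distinct.

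Apply Theorem~\ref{thm:delete} to the original blocks, with $W=\opt$. It gives a near-optimal subsequence that has at most $\lceil(1-\varphi)n_\tau\rceil$ blocks of each color. Replace these by new blocks of the same colors, taking the new blocks of each color in a fixed order. By Theorem~\ref{thm:stable} and (i), the result is still near-optimal.

It remains to find such an interleaving. We use a dynamic program whose state records how many new blocks of each color have been used, and the current item, rounded after each block as above. It has polynomially many states and loses a factor of at most $1+\dc$. We have proved:

\begin{theorem}
\label{thm:ptas}
For each fixed $d$, a deterministic polynomial-time algorithm finds an assignment of value at least $(1-O(1/\log\log n))\opt$.
\end{theorem}

This is an approximation scheme. If the error exceeds a given $\varepsilon$, then $n$ is bounded in terms of $d$ and $\varepsilon$, and we can search exhaustively.

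The slack in~\eqref{eq:lp} also shows that the engine can do without a random set of bidders. Let $\rho=\ell^{-O(1)}$ be the largest power of two that is at most $\varphi/(80\ell\Tc)$.

\begin{claim}
\label{cl:remove}
If each ad is removed independently with probability $10\rho$, it is likely that a near-optimal assignment remains.
\end{claim}
\begin{proof}
By Chernoff's bound, it is likely that every class of at least $\log n$ ads loses at most a $20\rho$ fraction. By Markov's inequality, it is likely that every single color loses at most $\varphi n_\tau/4$ of its blocks. Give weight $1-20\rho\ge1-\varphi/4$ to every long block and every surviving single block. By (ii), this solves~\eqref{eq:lp} with each $n_c$ replaced by the number of surviving ads. The rounding above then uses only surviving ads.
\end{proof}

\subsection{Limits on Approximation}

Two simple reductions show that the form of Theorem~\ref{thm:ptas} cannot be improved much. The first is essentially the scheduling problem of~\cite{ADPS} (see also~\cite{KMS}), and the second resembles one in~\cite{GRSV}.

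\begin{theorem}
\label{thm:hard}
For $d=2$, maximizing efficiency is strongly NP-hard, and has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. If $d$ is part of the input, it is NP-hard to decide whether $\opt>0$.
\end{theorem}
\begin{proof}
All bids are $1$, and $k=n$. Take a {\sc 3-Partition} instance $a_1,\dots,a_{3m}$ with sum $W$, and let $\gamma=W^{-3}$. In state $1$, ad $i$ is clicked with probability $\gamma a_i$, and a click moves the user to state $2$. In state $2$ it does nothing. There are $m-1$ further ads, which are never clicked and send the user to state $1$. Appending an ad never hurts, so we may assume all ads are shown. They split the numbers into $m$ runs, with sums $S_1,\dots,S_m$. By the Bonferroni inequalities, the value is
$$
\gamma W-\frac{\gamma^2}2\Big(\sum_rS_r^2-\sum_ia_i^2\Big)+E,\qquad0\le E\le\gamma^3W^3/6=\gamma^2/6 .
$$
The sum $\sum_rS_r^2$ is $W^2/m$ for an equal split, and is larger by at least $2$ otherwise. So the two cases differ by a relative amount $\Omega(W^{-4})$.

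For the second statement, take a graph on $n$ vertices, with one ad per vertex. Use a start state, an absorbing exit, and states $(v,j)$ for $j\le n$. Ad $v$ sends the start to $(v,1)$, and sends $(u,j)$ to $(v,j+1)$ if $uv$ is an edge and $j<n$. Otherwise it sends the user to the exit. It is clicked exactly when it sends her to $(v,n)$. Then $\opt>0$ if and only if there is a Hamiltonian path.
\end{proof}

\section{A Truthful Auction}
\label{sec:auction}

We return to the original ads, so members of a class need not be identical. Classes depend on the bids. The {\em kind} of an ad is the matrix part of its class, and is public. Let $n(i)$ be the size of the kind of ad $i$.

We need a third precision. Put $K_0=\ell^2/\rho$, and let $\sigma=\ell^{-O(1)}$ be the largest power of two with
\begin{equation}
\label{eq:sigma}
9\sigma\ell\le\frac1{\ell\,\Tc K_0}.
\end{equation}
{\em Medium} types use $\dm=\sigma\dc$ and $\ec$. For words of length at most $N$, their error in Theorem~\ref{thm:stable} is $O(\sigma/\ell)A(1,s)+O(N^{-3})g(s)$. Let $\Tm=\ell^{O(1)}$ bound the size of a medium catalogue.

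\subsection{Rounding Click Probabilities}

We first fix a public yardstick $u_i$ for each ad, which tells us when its click probability is small enough to ignore.

\begin{claim}
\label{cl:fair}
Without using the bids, one can compute in polynomial time a convex combination $u$ of the vectors $c(x)$ with the following properties. We have $u_i=0$ only if ad $i$ is never clicked in any assignment. The artificial bids $\bar b_i=1/(n(i)u_i)$, with $\bar b_i=0$ when $u_i=0$, satisfy $\opt(\bar b)\le4T$.
\end{claim}
\begin{proof}
By~\eqref{eq:skel}, each ad gets an $\Omega(n^{-d})$ fraction of its largest possible click probability in some assignment of at most $d$ ads. Find these $n$ assignments by enumeration, and let $u$ be the average of their click vectors. The sums below omit ads with $u_i=0$. Since $\sum_i1/n(i)\le T$, the potential $\sum_i(\ln u_i)/n(i)$ is within $O(T\log n)$ of its maximum.

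Run Theorem~\ref{thm:ptas} on $\bar b$ to get $x$. If its value is at most $2T$, then $\opt(\bar b)\le4T$ and we stop. Otherwise replace $u$ by $(1-\lambda)u+\lambda c(x)$, where $\lambda=1/8Tn$, and repeat. To analyze one step, let $r_i=\min(c_i(x)/u_i,\,2Tn)$. Then $\sum_ir_i/n(i)\ge2T$ and $\lambda r_i\le1/4$. The potential rises by at least
$$
\sum_i\frac{\ln(1-\lambda)+\ln(1+\lambda r_i)}{n(i)}\ge-\frac32\lambda T+\frac78\lambda\cdot2T=\frac1{32n}.
$$
So there are polynomially many steps.
\end{proof}

Let $J$ be the power of two in $[1/\sigma\ell,\,2/\sigma\ell)$. For each ad draw an independent uniform shift $U_i\in\{0,\dots,J-1\}$. The {\em grid} of ad $i$ consists of $0$ and the numbers
$$
(u_i/\ell)(1+\sigma)^{U_i+Ja},\qquad a=0,1,2,\dots
$$
Write $\lfloor c\rfloor_i$ for the largest grid point that is at most $c$. Then $\lfloor c\rfloor_i\ge(1-2/\ell)c-2u_i/\ell$. As $\sum_ib_iu_i\le\opt$, this rounding loses a negligible amount of value.

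\subsection{The Mechanism}

Independently, each ad is {\em sampled} with probability $\rho$, and each unsampled ad becomes a {\em spare} with probability $\rho$. The other ads are {\em live}. Sampled ads are never shown. Spares may be shown, but their bids are never read.

A {\em template} is a sequence $G_1,G_2,\dots$ of at most $k$ nonempty sets of ads. A {\em $G$-matrix} is a matrix each of whose rows is the corresponding row of some $Q_i$ with $i\in G$. Consider the click probability of ad $i$ in position $j$ when each position $h<j$ holds an arbitrary $G_h$-matrix. Let $I_{ij}$ be the interval between its minimum and maximum. Since rows are chosen independently, backward induction computes both ends.

Ad $i$ is {\em admissible} in position $j$ if $i\in G_j$, and either $i$ is a spare, or $i$ is live and $\lfloor\cdot\rfloor_i$ is constant on $I_{ij}$. A {\em filling} of the template is an assignment with an admissible ad in each of its positions. Its {\em score} is
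$$
\sum_{i\text{ live}}b_i\lfloor c_i(x)\rfloor_i .
$$
By admissibility, the contribution of a live ad depends only on its position. So a filling of maximum score is a maximum-weight matching that covers all positions.

The templates are learned from the sample. Call a class {\em common} if it has $s_c\ge\log n$ sampled ads. Unsampled ads in the other classes are {\em rare}. From now on $\theta$ is the scale of all ads and $\theta'$ is the scale of the rare ads, so $\theta'\le\theta$. Medium and coarse types refer to $\theta'$. For a medium type $\tau$, let $G(\tau)$ be the union of all kinds that contain an ad whose matrix lies in the cells of $\tau$. The auction does not compute these objects from the unsampled bids. It tries every possibility, as follows.

\begin{enumerate}
\item Guess column $0$ of $\theta$, which determines the classes of the sampled ads. Guess $\theta'$, the medium catalogue of the rare ads, and the number of live rare ads of each medium type, at most $N$ in total.
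\item Form a {\em proxy instance}. For each common class it has $\hat n_c=\lfloor(1-4\rho)s_c/\rho\rfloor$ copies of one sampled member. For each medium type it has the guessed number of copies of some rational item in the closure of that type. Discard the guess if this is impossible or needs more than $n$ items. Otherwise pad to $n$ items with items that do nothing.
\item Run Theorem~\ref{thm:ptas} on the proxy and drop the padding. Turn the result into a template, replacing an item of a common class by its kind and an item of medium type $\tau$ by $G(\tau)$.
\item Keep this template. Also keep every template obtained from it by changing at most $\Tm K_0$ of the sets $G(\tau)$ to sets $G(\tau')$, with $\tau'$ in the catalogue.
\end{enumerate}

Sequences containing an empty set are dropped, and the template of length zero is added. There are polynomially many templates, because $N^{\ell^{O(1)}}=n^{o(1)}$. The auction shows a filling of maximum score among all of them, breaking ties between assignments lexicographically.

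\subsection{Monotonicity of Click Probability}

\begin{theorem}
\label{thm:monotone}
For every outcome of the coins, and with the other bids fixed, each bidder's click probability is non-decreasing in her bid.
\end{theorem}
\begin{proof}
This is clear for sampled ads and spares. The set of fillings does not depend on the bid of a live ad $i$. Suppose raising $b_i$ changes the outcome from $x$ to $x'\ne x$. Adding the two optimality conditions gives $\lfloor c_i(x')\rfloor_i\ge\lfloor c_i(x)\rfloor_i$. If equality held, both assignments would be optimal at both bids, contrary to the tie-breaking rule. So $c_i(x')\ge\lfloor c_i(x')\rfloor_i>c_i(x)$.
\end{proof}

Let $c_i[t]$ be the click probability of bidder $i$ when she bids $t$. Following Myerson~\cite{My}, we charge her $\sum_{t=1}^{b_i}t\,(c_i[t]-c_i[t-1])$, which makes the auction truthful. Each jump of $c_i[\cdot]$ reaches a new grid point, and polynomially many grid points lie in $[0,1]$. So binary search finds the payment in polynomial time.

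\subsection{Efficiency}

It remains to show that some template has a good filling.

\begin{theorem}
\label{thm:eff}
The expected efficiency of the auction is at least $(1-O(1/\ell))\opt$.
\end{theorem}
\begin{proof}
We will find a near-optimal assignment of live ads that matches one of the templates, and then replace its inadmissible ads by spares.

By Chernoff's bound, the following is likely, and we assume it. In every class and every kind with at least $\log n$ ads, the fraction of sampled ads is within $\rho^2$ of $\rho$, and the fraction of spares is at most $\rho+\rho^2$. It follows that each common class satisfies
\begin{equation}
\label{eq:count}
(1-6\rho)n_c\le\hat n_c\le(1-3\rho)n_c\le\text{the number of live ads in $c$}.
\end{equation}
Every other class has at most $2\log(n)/\rho$ ads, so there are fewer than $N/3$ rare ads.

\begin{claim}
\label{cl:value}
In an assignment of unsampled ads, replace each rare ad by a $(\theta',\dc,\ec)$-close item, and each other ad by a member of its class. The value changes negligibly.
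\end{claim}
\begin{proof}
Cut the assignment into {\em pieces}: the rare ads, and the maximal runs of other ads. There are at most $N$ pieces. First change the rare ads, and apply Theorem~\ref{thm:stable} to the pieces. A route over the pieces and $\theta'$ is realized by at most $k+2d\le2k$ distinct ads, so $g(0)=O(\opt)$ by Claim~\ref{cl:long}.

Then change the other ads, and apply Theorem~\ref{thm:stable} to the individual positions at fine precision. An item that replaced a rare ad $A$ is at most $2A+\theta'\le3\max(A,\theta)$, so again $g(0)=O(\opt)$.
\end{proof}

Consider the correct guess. By~\eqref{eq:count}, the items of the proxy correspond to a set $\mathcal P$ of live ads, consisting of all live rare ads and $\hat n_c$ ads from each common class.

It is likely that $\mathcal P$ contains a near-optimal assignment. To see this, enlarge the set of non-live ads to a set $Z$ that contains each ad independently with probability $10\rho$. By Claim~\ref{cl:remove}, a near-optimal assignment avoiding $Z$ is likely to exist. It is also likely that every class with at least $\log n$ ads has at most $(1-6\rho)n_c$ ads outside $Z$. Then, by~\eqref{eq:count}, the ads from common classes in this assignment can be exchanged for ads of $\mathcal P$ in the same classes.

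Read the output of step 3 as an assignment $x$ of ads from $\mathcal P$, and call it the {\em plan}. By Claim~\ref{cl:value} and Theorem~\ref{thm:ptas}, the plan is likely to be near-optimal, and we assume that it is. It does not depend on the shifts $U_i$. For an unsampled ad $i$, let $G[i]$ be $G(\tau)$ if $i$ is rare with medium type $\tau$, and the kind of $i$ otherwise. The template of step 3 is $G[x_1],G[x_2],\dots$.

The next claim bounds the intervals of this template and of its variants in step 4. A {\em variant} of the plan is an assignment $z$ obtained from $x$ by replacing some rare ads with rare ads that are not in $x$.

\begin{claim}
\label{cl:interval}
There are numbers $v_j\ge0$, depending on the plan but not on the variant, such that:
\begin{enumerate}
\item[(i)] $\sum_jb'_{x_j}v_j\le\opt(b')/N$ for all nonnegative bids $b'$.
\item[(ii)] Let $z$ be a variant, and let $c_j$ be the click probability of $x_j$ when shown after $z_1,\dots,z_{j-1}$. In the template $G[z_1],G[z_2],\dots$, every point of $I_{x_j,j}$ is within $\sigma c_j+v_j$ of $c_j$.
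\end{enumerate}
\end{claim}
\begin{proof}
Cut $x$ into pieces as before, and let $P$ be the piece containing position $j$. Let $\pi_j(s)$ be the click probability of $x_j$ for a user who enters $P$ in state $s$. Let $g_P(s)$ be the largest weight of a route to $s$ whose labels are $\theta'$, pieces or rare ads, with $P$ excluded. Let $c^*_i$ be the largest click probability of ad $i$ in any assignment. For a large constant $C$, put
$$
v_j=CN^{-3}\sum_{s=1}^dg_P(s)\pi_j(s)+Cn^{-3}c^*_{x_j}.
$$
Realize the route for $g_P(s)$ so that it avoids $P$, and append $P$. This uses at most $2k$ distinct ads, so Claim~\ref{cl:long} gives $g_P(s)\sum_{j\in P}b'_{x_j}\pi_j(s)=O(\opt(b'))$. Also $b'_ic^*_i\le\opt(b')$. Summing over at most $N$ pieces and $n$ ads proves (i).

For (ii), let $B_h$ be a $G[z_h]$-matrix for each $h<j$. We pass from $Q_{z_h}$ to $B_h$ through an intermediate stochastic matrix $B'_h$. If $z_h$ is not rare, let $B'_h=Q_{z_h}$. If it is rare, each row of $B_h$ comes from a kind containing some ad with the same medium matrix cells as $z_h$. Take that row of $B'_h$ from this ad. In both cases $B'_h$ is $(\theta',\dm,\ec)$-close to $Q_{z_h}$, and $B_h$ is $(\theta,\df,\ef)$-close to $B'_h$.

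Passing to the $B'_h$ changes only rare positions before $P$. Apply Theorem~\ref{thm:stable} to the pieces of $z$ before $P$. The click probability of $x_j$ changes by at most
$$
O(\sigma/\ell)c_j+O(N^{-3})\sum_sg_P(s)\pi_j(s).
$$
Passing on to the $B_h$ changes it by a factor $1\pm O(1/\log n)$ and an additive $O(n^{-3})\sum_sg(s)p_{x_j}(s)$, where $g$ refers to the $B'_h$ and $\theta$. Since $B'_h\le3\max(Q_{z_h},\theta)$, the weight $g(s)$ is at most a constant times that of a route over $z_1,\dots,z_{j-1}$ and $\theta$. Realize this route so that it avoids $x_j$, and append $x_j$. This uses at most $2d\le k$ ads, so $g(s)p_{x_j}(s)=O(c^*_{x_j})$. As $1/\log n=o(\sigma)$, the two changes total at most $\sigma c_j+v_j$.
\end{proof}

We now sort the unsampled ads into {\em groups}, within which a spare can stand in for a live ad. There are three stages. Each stage partitions the ads not yet grouped, and makes a group of every part with at least $K_0$ ads.
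\begin{itemize}
\item Stage one partitions by kind. A common class has more than $K_0$ unsampled ads, so the ads left over are rare.
\item Stage two partitions by the matrix part of the medium type. At most $\Tm K_0$ ads are left.
\item Stage three partitions by the matrix part of the coarse type. At most $\Tc K_0$ ads are left.
\end{itemize}
There are $2^{O(\ell)}$ groups, and they are determined before the spares are drawn. A group $\Gamma$ has fewer than $\rho|\Gamma|/2$ spares with probability at most $e^{-\ell^2/8}$. So it is likely that no group does, and we assume this too. From here on, only the shifts are random.

Start with $z=x$ and scan the positions from the top, always using the template $G[z_1],G[z_2],\dots$. If $x_j$ is admissible in position $j$, place it there. Otherwise position $j$ {\em fails}, and we place an unused spare from the group of $x_j$. If the group is from stage one or two, this spare already lies in $G[x_j]$. If it is from stage three, we also set $z_j$ to the spare, which changes the template in position $j$. Earlier intervals are unaffected. If $x_j$ has no group, or its group has no spare left, we call the scan {\em spoiled} and continue with $z_j=x_j$.

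At most $\Tm K_0$ positions of the template change. So an unspoiled scan produces a filling of one of the templates of step 4.

Define $c_j$ as in Claim~\ref{cl:interval}, and let $\mu_j=\max(c_j,u_{x_j}/\ell)$. Call position $j$ {\em loose} if $v_j>\sigma\mu_j$, and {\em tight} otherwise. The numbers $c_j$ and $\mu_j$ and the interval $I_{x_j,j}$ depend only on the shifts of $x_1,\dots,x_{j-1}$. They are therefore independent of the shift of $x_j$.

At a tight position, the interval lies within $2\sigma\mu_j$ of $c_j$. If $u_{x_j}=0$, the grid is $\{0\}$ and the position cannot fail. Otherwise consider the points $(u_{x_j}/\ell)(1+\sigma)^a$, for integers $a\ge0$, that lie in the interval. They are all at least $\mu_j/2$, so they are at least $\sigma\mu_j/2$ apart, and there are at most nine of them. Each is a grid point with probability $1/J\le\sigma\ell$. Hence, whatever happened earlier,
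\begin{equation}
\label{eq:fail}
\text{a tight position fails with probability at most }9\sigma\ell .
\end{equation}

\begin{claim}
\label{cl:spoil}
It is likely that the scan is not spoiled.
\end{claim}
\begin{proof}
Apply Claim~\ref{cl:interval}(i) to the bids $\bar b$ of Claim~\ref{cl:fair}. (If $u_{x_j}=0$, then (i), with $x_j$ as the only positive bidder, shows that $v_j=0$, so $j$ is tight.) We get
$$
\sum_{j\text{ loose}}\frac{\sigma}{\ell\,n(x_j)}\le\frac{4T}N .
$$
So a kind with $n'$ ads accounts for at most $4T\ell n'/\sigma N\le n'/\sqrt N$ loose positions. If it accounts for any, then $n'\ge\sqrt N$, and its unsampled ads form a group $\Gamma$ with $|\Gamma|\ge n'/2$. Thus ads without a group are never in loose positions, and each group $\Gamma$ has at most $\rho|\Gamma|/4$ loose positions.

By~\eqref{eq:sigma} and~\eqref{eq:fail}, the probability that some ad without a group fails is at most $1/\ell$. Since $9\sigma\ell\le\rho/8$, the number of tight failures in $\Gamma$ is stochastically dominated by a binomial variable with parameters $|\Gamma|$ and $\rho/8$. It exceeds $\rho|\Gamma|/4$ with probability at most $e^{-\ell^2/24}$. So it is likely that no group needs more than its $\rho|\Gamma|/2$ spares.
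\end{proof}

Finally we bound the score. The sum $\sum_jb_{x_j}c_j$ is the value of the plan after the matrices of some rare ads are replaced by matrices in the same coarse cells. By Claim~\ref{cl:value}, it always differs negligibly from $\opt$. The score of an unspoiled scan is the sum of $b_{x_j}\lfloor c_j\rfloor_{x_j}$ over the positions that do not fail, because $c_j$ and the true click probability both lie in $I_{x_j,j}$. There are four losses:
\begin{itemize}
\item Loose positions carry at most $\sum_jb_{x_j}v_j/\sigma\le\opt/\sigma N$.
\item Tight positions that fail carry $O(\sigma\ell)\opt$ in expectation, by~\eqref{eq:fail}.
\item Rounding to the grids loses $O(\opt/\ell)$.
\item Spoiled scans lose $O(\opt/\ell)$ in expectation, by Claim~\ref{cl:spoil}.
\end{itemize}
All four are negligible, and so is the loss from the likely events that we assumed. The auction maximizes the score, and efficiency is at least the score.
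\end{proof}

Given $\varepsilon$, we run this auction if its loss $O(1/\ell)$ is at most $\varepsilon$. Otherwise $n$ is bounded in terms of $d$ and $\varepsilon$, and we use exhaustive search with VCG prices. This gives our main result.

\begin{theorem}
\label{thm:main}
For every $d$ and every $\varepsilon>0$, there is a randomized auction for the $d$-state model of Section~\ref{sec:model} that is truthful for every outcome of its coins and has expected efficiency at least $(1-\varepsilon)\opt$. Its running time, payments included, is a function of $d$ and $\varepsilon$ times a polynomial in the input size whose degree depends only on $d$.
\end{theorem}

\section{Concluding Remarks}
\label{sec:end}

The tractability of the Markovian model of~\cite{AFMP} appeared to rest on its sorting rule. Exact optimization does break down with the first generalization. Truthfulness and near-optimal efficiency survive for every fixed number of states, because such a user cannot greatly magnify small changes to the ads, and must often return to nearly the same condition.

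Several questions remain. Our auction is randomized, and we do not know whether a deterministic one can match it. It guarantees that a higher bid brings no fewer clicks, but we make no claim about position, which is also monotone in the model of~\cite{AFMP}. A simple auction with a good constant guarantee for three or four states would be of more practical use than our scheme. We have also assumed that the matrices are known, and in practice they would have to be estimated from clicks alone.

Finally, our results do not cover the other extensions proposed in~\cite{AFMP}, namely transitions that depend arbitrarily on position, and pages that are not lists. Our proofs move blocks of ads freely up and down the page, so combining those features with hidden states would need a new idea.

\end{document}
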